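# The Price of an Unknown Kernel in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider maximizing, from $N$ noisy evaluations, a function on $[0,1]^d$ with bounded norm in the reproducing kernel Hilbert space (RKHS) of a stationary kernel. When the kernel is known, pure exploration attains simple regret $\tilde{\mathcal O}(\sqrt{\gamma_N/N})$, where $\gamma_N$ is the maximal information gain. We determine the optimal regret when the kernel is unknown. A single algorithm attains simple regret $\tilde{\mathcal O}(\gamma_N/\sqrt N)$ for all stationary kernels simultaneously, and no adaptive algorithm does better. If the kernel belongs to a given list of $M$ stationary kernels, the optimal order is $\sqrt{\gamma_N\min\{\gamma_N,\log 2M\}/N}$. Both results are tight up to logarithmic factors. For cumulative regret, the optimal order rises from $\sqrt{\gamma_NN}$ to $(\gamma_NN)^{2/3}$, up to an arbitrarily small power of $N$. The upper bounds rest on a link between information gain and Fourier sparsity. The lower bounds rest on a moment matching argument that remains valid under adaptive sampling.

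## 1 Introduction

Gaussian process (GP) bandits model the optimization of an expensive objective $f$ through noisy evaluations. The standard assumption is that $f$ has bounded norm in the RKHS of a kernel $k$. Early analyses gave simple regret $\tilde{\mathcal O}(\gamma_N/\sqrt N)$ (Srinivas et al., 2010; Chowdhury and Gopalan, 2017). Vakili et al. (2021) reached the optimal order $\sqrt{\gamma_N/N}$ with Maximum Variance Reduction (MVR), which always samples where the posterior variance is largest.

These guarantees require the learner to know $k$. MVR depends on this knowledge completely, since the kernel alone determines its observation points. In applications the kernel is guessed or fitted. Existing theory allows a few unknown hyperparameters or a short list of candidates, whereas flexible models such as spectral mixtures (Wilson and Adams, 2013) range over essentially all stationary kernels.

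We ask how much of the known-kernel guarantee survives when the learner knows only that $k$ is stationary. The spectral measure of $k$ may be singular, anisotropic, or concentrated on many unrelated frequencies.

### 1.1 Main Results

We first show that the information gain of a stationary kernel controls the sparsity of its spectral measure (Proposition 1). The proof runs MVR with the unknown kernel as a thought experiment, and turns its prediction weights into a filter. Combined with a Fourier estimator, this gives uniform error bounds that do not require the kernel (Theorem 1).

We then obtain a non-adaptive algorithm with simple regret $\tilde{\mathcal O}(\gamma_N/\sqrt N)$ for every stationary kernel (Theorem 2). Given any list of $M$ stationary kernels, it also attains $\tilde{\mathcal O}(\sqrt{\gamma_N\log(2M)/N})$ whenever the list contains the true one.

Our principal results are the matching lower bounds. Theorem 3 shows that, for arbitrary adaptive algorithms, ignorance of the kernel multiplies the worst-case sample complexity by $\min\{\gamma_N,\log 2M\}$, up to logarithmic factors. The $\sqrt{\gamma_N}$ improvement of Vakili et al. (2021) is therefore exactly what knowing the kernel is worth. Theorem 4 shows that the cumulative regret $(\gamma_NN)^{2/3}$ of exploring and then committing is also essentially optimal. Table 1 collects the rates.

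### 1.2 Literature Review

For known kernels, lower bounds are due to Scarlett et al. (2017) and, for cumulative regret with general kernels, Ma and Scarlett (2026). Cumulative regret $\tilde{\mathcal O}(\sqrt{\gamma_NN})$ is attainable (see, e.g., Li and Scarlett, 2022).

Unknown lengthscales were studied by Wang and de Freitas (2014), Berkenkamp et al. (2019) and Ziomek et al. (2024). With $M$ candidate GP priors, the bounds of Ziomek et al. (2025) and Sandberg and Haghir Chehreghani (2025) grow polynomially in $M$. Kassraie et al. (2023) obtain logarithmic dependence on the number of linear models under an exploration condition. Liu and Singh (2023) show that optimal cumulative regret cannot be attained simultaneously across smoothness levels. To our knowledge, the minimax regret over the RKHS balls of all stationary kernels has not been determined.

The closest ideas come from signal estimation. Harchaoui et al. (2015) study signals reproduced by an unknown filter, and find a polynomial price for pointwise adaptation on a fixed design. Ostrovskii (2024) shows that the price in mean squared error is logarithmic for shift-invariant subspaces. Our averaging of prediction weights and our multiscale treatment of the boundary both have counterparts there. Avron et al. (2019) give a kernel-independent sampling distribution on an interval, with a reconstruction that uses the kernel. Van Doornmalen et al. (2026) study uniform estimation of sparse Boolean polynomials from adaptive queries. Estimation lower bounds do not imply regret lower bounds, since locating a maximizer can be easier than estimating the function.

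Exponents of $2/3$ are familiar from sparse linear bandits with informative but costly actions (Hao et al., 2020; Jang et al., 2022). Those lower bounds choose the action set freely. Here the domain is fixed and the features are its characters, so the difficulty must be built into the objective.

### 1.3 Organization

The setting is given in §2 and the error bounds in §3. The algorithm and the regret bounds are in §4, and §5 is a discussion. All proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

Let $\mathcal X=[0,1]^d$ and $N\ge3$. A possibly randomized algorithm sequentially selects $x_i\in\mathcal X$ and observes $y_i=f(x_i)+\epsilon_i$ for $i\le N$. It then returns a point $\hat x_N$. Its simple and cumulative regrets are
$$r_N=\max f-f(\hat x_N),\qquad R_N=\sum_{i=1}^N\big(\max f-f(x_i)\big).$$
We write $e_\omega(x)=\exp(2\pi\mathrm i\,\omega\cdot x)$. The letter $C$ denotes constants that depend only on $d$.

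### 2.1 Stationary Kernels and Regularity Assumptions

A *stationary kernel* is a function $k(x,x')=\int e_\omega(x-x')\rho(d\omega)$, where the spectral measure $\rho$ is symmetric and has total mass at most one. Every $f$ in its RKHS $H_k$ can be written as
$$f(x)=\int a(\omega)e_\omega(x)\rho(d\omega),\qquad \|a\|_{L^2(\rho)}=\|f\|_{H_k}.\tag{1}$$

**Assumption 1.** $\|f\|_{H_k}\le1$ for some stationary kernel $k$, which is not given to the algorithm. In particular, $|f|\le1$.

**Assumption 2.** An integer $L\ge1$ is known such that $|f(x)-f(x')|\le N^{-1/2}$ whenever $\|x-x'\|_\infty\le2^{-L}$.

**Assumption 3.** The noise terms are i.i.d., and $\mathbb E\exp(\lambda\epsilon_i)\le\exp(\lambda^2/2)$ for all $\lambda\in\mathbb R$.

Other known bounds on the norm and the noise are handled by rescaling. Assumption 2 plays the role of the usual discretization assumption. The choice $L=\lceil\log^2N\rceil$ is valid for any Hölder continuous $f$ once $N$ is large. For a confidence parameter $\delta\in(0,1)$, we put $\Lambda=L+\log(N/\delta)$, and $\tilde{\mathcal O}$ hides powers of $\Lambda$.

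Some structure such as stationarity is needed. For $M$ disjoint bumps $\phi_j$, the rank-one kernels $\phi_j(x)\phi_j(x')$ encode an $M$-armed bandit, so the price of an unknown non-stationary kernel can be linear in $M$.

### 2.2 Maximal Information Gain and Maximum Variance Reduction

Let $K_t$ be the kernel matrix of $x_1,\dots,x_t$. The maximal information gain is
$$\gamma_t=\gamma_t(k)=\sup_{x_1,\dots,x_t\in\mathcal X}\tfrac12\log\det(I+K_t).$$
It is subadditive in $k$. If $k$ has rank at most $F$ and $k(x,x)\le V$, concavity gives, for every $\beta\in(0,1)$,
$$\gamma_t\le\Gamma_t(F,V):=\tfrac F2\log(1+tV/F)\le\tfrac1{2\beta}F^{1-\beta}V^\beta t^\beta.\tag{2}$$

Let $\zeta(x)=(K_t+I)^{-1}(k(x,x_i))_{i\le t}$ be the weights of the GP posterior mean, and let $\sigma_t^2$ be the posterior variance. We use two facts from Vakili et al. (2021, Proposition 1 and Appendix E). For any points,
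$$\sigma_t^2(x)=\Big\|k(\cdot,x)-\sum_i\zeta_i(x)k(\cdot,x_i)\Big\|_{H_k}^2+\sum_i\zeta_i(x)^2.\tag{3}$$
For the points selected by MVR,
$$\max_{x\in\mathcal X}\sigma_t^2(x)\le\frac{2\gamma_t}{t\log2}\le\frac{3\gamma_t}t.\tag{4}$$

## 3 Uniform Error Bounds without the Kernel

The two terms of (3) have a spectral meaning. The first says that the weights reproduce most frequencies drawn from $\rho$. The second limits how many frequencies they can reproduce. Together they force $\rho$ to be concentrated.

**Proposition 1.** *Let $k$ be stationary, and let $\rho_j=\rho(j+[-\frac12,\frac12)^d)$ for $j\in\mathbb Z^d$. For every integer $t\ge1$,*
$$\sum_{j\in\mathbb Z^d}\min\{1,t\rho_j\}\le C\gamma_t.$$

The proof is in Appendix A.

### 3.1 Sparsity of the Windowed Objective

Since $f$ is not periodic, we multiply it by a window. Let $p=\lceil\log_2N\rceil$, and let $\mathrm U_h$ be the uniform density on $[-h,h]$. Define
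$$w_1=\mathbf 1_{[1/8,7/8]}*\mathrm U_{1/16}*\mathrm U_{1/(16p)}^{*p},\qquad w(u)=\prod_{j=1}^dw_1(u_j).$$
Then $w$ is continuous, takes values in $[0,1]$, vanishes outside $(0,1)^d$, and equals one on $[\frac14,\frac34]^d$.

Let $n=2^{L+2}$ and $G=\{0,\frac1n,\dots,\frac{n-1}n\}^d$. For a box $Q\subseteq\mathcal X$, let $A_Q$ be the coordinatewise increasing affine map from $[0,1]^d$ onto $Q$. Put
$$g=w\cdot(f\circ A_Q),\qquad c_\xi=n^{-d}\sum_{u\in G}g(u)e_\xi(-u),\qquad b(S)=\sum_{\xi\notin S}|c_\xi|,$$
for $\xi\in\mathbb Z_n^d$ and $S\subseteq\mathbb Z_n^d$.

**Lemma 1.** *For every stationary $k$, box $Q$ and integer $t\ge1$, there is a set $S=S(k,Q,t)$ such that, for all $f$ with $\|f\|_{H_k}\le1$,*
$$|S|\le C\gamma_t\log^dN,\qquad b(S)\le C\big(\sqrt{\gamma_t/t}+1/N\big).$$

The set is constructed in Appendix A.

### 3.2 Selecting the Frequencies from the Data

Draw $u_1,\dots,u_m$ independently and uniformly from $G$, and observe $y_i$ at $A_Q(u_i)$. Define
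$$\hat c_\xi=\frac1m\sum_{i=1}^mw(u_i)y_ie_\xi(-u_i),\qquad \hat g_S=\sum_{\xi\in S}\hat c_\xi e_\xi,\qquad v(s,\ell)=9\Big(\sqrt{\frac{s\ell}m}+\frac{s\ell}m\Big).$$
Let $\mathcal S$ be a fixed, possibly empty, family of frequency sets. Put
$$\ell_0=\log(8n^d/\delta),\qquad \ell_1=\ell_0+2\log(1+|\mathcal S|),\qquad \tau=v(1,\ell_0).$$

The *candidates* are the sets $S\in\mathcal S$, with widths $v_S=v(|S|,\ell_1)$, and the thresholded set $\hat S=\{\xi:|\hat c_\xi|>2\tau\}$, with width $v_{\hat S}=\tau|\hat S|$. Writing $\|\cdot\|$ for the maximum norm on $G$, define
$$\hat b(S)=\max_{\text{candidates }S'}\big(\|\hat g_{S'}-\hat g_{S\cap S'}\|-2v_{S'}\big)_+.$$
The estimate is $\hat g=\hat g_{S^\star}$, where $S^\star$ minimizes $\hat b(S)+2v_S$ over the candidates. This combines thresholding (Donoho and Johnstone, 1994) with the selection rule of Goldenshluger and Lepski (2011).

**Theorem 1.** *Suppose $|f|\le1$ and Assumption 3 holds. With probability at least $1-\delta$,*
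$$\|\hat g-g\|\le21\min\Big\{\min_{S\subseteq\mathbb Z_n^d}\big(b(S)+\tau|S|\big),\ \min_{S\in\mathcal S}\big(b(S)+v_S\big)\Big\}.$$

The proof is in Appendix B. A frequency set specified in advance incurs an error proportional to $\sqrt{|S|}$, while one found from the data incurs an error proportional to $|S|$. We show in §4.3 that this difference cannot be removed.

## 4 Windowed Spectral Exploration and Regret

### 4.1 The Algorithm

A window discards the region near the boundary of its box, so we use boxes that shrink toward the faces of $\mathcal X$. Let $\mathcal Q$ consist of all $d$-fold products of the intervals $[0,2^{-j}]$ and $[1-2^{-j},1]$, $0\le j\le L$. Then $|\mathcal Q|=(2L+1)^d$.

> **Algorithm 1: Windowed Spectral Exploration (WSE)**
>
> **Input:** $N$, $L$, $\delta$, and optionally a list $\mathcal K$ of $M$ stationary kernels.
>
> 1. For each $Q\in\mathcal Q$, take $m=\lfloor N/|\mathcal Q|\rfloor$ observations as in §3.2.
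> 2. Compute the estimate $\hat g^Q$ with confidence parameter $\delta/|\mathcal Q|$ and $\mathcal S=\{S(k',Q,t):k'\in\mathcal K,\ t\le N\}$.
> 3. Return $A_Q(u)$ for a pair maximizing $\operatorname{Re}\hat g^Q(u)$ over $Q\in\mathcal Q$ and $u\in G\cap[\frac14,\frac34]^d$.

If $m=0$, the algorithm returns any point. Its observation points depend on neither the observations nor the list.

### 4.2 Regret Analysis

**Theorem 2.** *Under Assumptions 1–3, with probability at least $1-\delta$, WSE satisfies*
$$r_N\le C\min_{1\le t\le N}\left\{\Lambda^{2d}\sqrt{\frac{1+\gamma_t\min\{\gamma_t,\ell_k\}}N}+\sqrt{\frac{\gamma_t}t}\right\},$$
*where $\gamma_t=\gamma_t(k)$, $\ell_k=\log2M$ if $k\in\mathcal K$, and $\ell_k=\infty$ otherwise. The bound holds simultaneously for all stationary $k$ with $\|f\|_{H_k}\le1$.*

The proof is in Appendix B.

**Remark 1.** The choice $t=N$ gives the rates in §1.1. WSE competes with the best stationary kernel for $f$ in hindsight, and an incorrect list does not weaken its $\tilde{\mathcal O}(\gamma_N/\sqrt N)$ guarantee. For kernels in a list with $\log M$ polylogarithmic in $N$, it matches MVR up to logarithmic factors.

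**Remark 2.** Running WSE for $N_0\le N$ rounds and then repeating its recommendation gives $R_N\le2N_0+Nr_{N_0}$.

### 4.3 Lower Bounds

The following theorems hold for standard Gaussian noise, every $d\ge1$, and arbitrary adaptive algorithms.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all large $N$. Let $M\ge1$, let $s$ be an integer with $\log^3N\le s\le N$, and let $\Delta\in(0,1]$ satisfy*
$$\Delta^2\le\frac{cs}N\min\Big\{s,\frac{\log2M}{\log^3N}\Big\}.$$
*There is a list of at most $M$ stationary kernels, each with $\gamma_t\le\Gamma_t(2s,\Delta^2)$ for all $t$, such that every algorithm, even one that knows the list, has*
$$\mathbb E\,r_N\ge\Delta/5$$
*for some $f$ in the unit ball of a listed kernel. This $f$ satisfies Assumption 2 with $L=\mathcal O(\log^2N)$.*

The objective is an average of $s$ sinusoids whose phases tend to align at a hidden point. A learner who knows the frequencies can add the sinusoids coherently and find that point. Otherwise, each sinusoid is so weak that only its low-order moments at the observation points matter, and for any sequence of points these moments reveal almost none of the possible locations. The proof is in Appendices C and D.

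**Theorem 4.** *For every $\alpha\in(0,\frac1{10})$ there is $A$ such that the following holds for all large $N$. Let $s$ be an integer with $N^\alpha\le s\le\sqrt N$, and let $\Delta=N^{-2\alpha}(s^2/N)^{1/3}$. Every algorithm has*
$$\mathbb E\,R_N\ge\tfrac14N\Delta=\tfrac14N^{-2\alpha}(sN)^{2/3}$$
*for some $f$ and $k$ satisfying Assumptions 1 and 2 with $L\le\log^AN$ and*
$$\gamma_t\le\Gamma_t(\log^AN,N^{-\alpha})+\Gamma_t(3N^\alpha s,2\Delta^2)\quad\text{for all }t.$$

Here a known penalty with few frequencies makes every point costly, except those that encode an algebraic set over $\mathbb F_2$. The unknown part of the objective nearly vanishes on most of this set, so it can be learned only from costly observations. The proof is in Appendix E.

### 4.4 Optimal Order Regret with an Unknown Kernel

Take $L=\lceil\log^AN\rceil$ with a constant $A\ge3$. Consider the minimax expected regret over all $f$ satisfying Assumptions 1 and 2 for some kernel with a given bound on its information gain.

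**Table 1.** Orders of regret, for $\gamma\le\sqrt N$ and fixed $\beta\in(0,1)$. The known-kernel column is prior work.

| Information gain | Regret | Known kernel | Unknown stationary kernel |
|---|---|---|---|
| $\gamma_N\le\gamma$ | simple | $\sqrt{\gamma/N}$ | $\gamma/\sqrt N$ |
| $\gamma_N\le\gamma$ | cumulative | $\sqrt{\gamma N}$ | $(\gamma N)^{2/3}$ |
| $\gamma_t\le t^\beta$ for all $t$ | simple | $N^{-\frac{1-\beta}2}$ | $N^{-\frac{1-\beta}{2+2\beta}}$ |
| $\gamma_t\le t^\beta$ for all $t$ | cumulative | $N^{\frac{1+\beta}2}$ | $N^{\frac{2+2\beta}{3+\beta}}$ |

**Corollary 1.** *Every rate in the last column is attainable up to logarithmic factors. Moreover, for large $N$:*

1. *The simple regret rates are optimal up to logarithmic factors, provided $\gamma\ge\log^5N$ in the first row.*
2. *For every sufficiently small $\alpha>0$ and sufficiently large $A$, the cumulative regret rates are optimal up to a factor $N^{4\alpha}$, provided $\gamma\ge N^{3\alpha}$ in the second row.*
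3. *Let $\log^5N\le\gamma\le N$. For the worst list of at most $M$ stationary kernels with $\gamma_N\le\gamma$, the minimax simple regret is, up to logarithmic factors,*
$$\min\Big\{1,\sqrt{\gamma\min\{\gamma,\log2M\}/N}\Big\}.$$

The proof is in Appendix F.

## 5 Discussion

Stationarity alone suffices for regret bounds in terms of the information gain, but these bounds are polynomially worse than those for a known kernel. For simple regret, the description length $\log M$ multiplies the sample complexity until it saturates at $\gamma_N$. As with a known kernel, non-adaptive exploration attains the optimal order.

The results have several limitations. The powers of $\Lambda$ grow with $d$ and are not optimized, which matters when $\gamma_N$ is itself polylogarithmic. The lower bounds are worst-case statements over kernels, and the hard instances depend on $N$. Their Lipschitz constants are quasi-polynomial in $N$, which costs both MVR and WSE only logarithmic factors. For cumulative regret, the upper bound uses $\gamma$ or $\beta$ to choose $N_0$, and the lower bound loses an arbitrarily small power of $N$. We have not determined how the optimal cumulative regret depends on $M$.

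## A Proofs of Proposition 1 and Lemma 1

Write $\mathcal F\phi(\omega)=\int\phi(u)e_\omega(-u)\,du$, and call $j+[-\frac12,\frac12)^d$ *cell $j$*.

**Proof of Proposition 1.** Let $x_1,\dots,x_t$ be the points selected by MVR with kernel $k$. By (3) and (4), for every $x\in\mathcal X$,
$$\int\Big|1-\sum_i\zeta_i(x)e_\omega(x_i-x)\Big|^2\rho(d\omega)+\sum_i\zeta_i(x)^2\le\frac{3\gamma_t}t.\tag{5}$$
Extend each $\zeta_i$ by zero outside $\mathcal X$, and define
$$\phi(u)=\sum_i\zeta_i(x_i+u),\qquad \psi(\omega)=\mathcal F\phi(\omega)=\int_{\mathcal X}\sum_i\zeta_i(x)e_\omega(x_i-x)\,dx.$$
Integrate (5) over $x\in\mathcal X$. Jensen's inequality for the first term and Cauchy–Schwarz for the second give
$$\int|1-\psi|^2d\rho\le\frac{3\gamma_t}t,\qquad \|\phi\|_{L^2}^2\le t\sum_i\|\zeta_i\|_{L^2}^2\le3\gamma_t.$$

The function $\phi$ is supported in $[-1,1]^d$. The Sobolev inequality on each cell, followed by Plancherel's theorem, yields
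$$\sum_j\sup_{\text{cell }j}|\psi|^2\le C\sum_{\mathbf a\in\{0,1\}^d}\|\partial^{\mathbf a}\psi\|_{L^2}^2\le C\|\phi\|_{L^2}^2\le C\gamma_t.$$
Thus $|\psi|$ exceeds $1/2$ somewhere in at most $C\gamma_t$ cells. On all other cells $|1-\psi|\ge1/2$, so their total mass is at most $12\gamma_t/t$. Adding the two contributions proves the proposition. ∎

**Proof of Lemma 1.** The kernel $k(A_Q\cdot,A_Q\cdot)$ is stationary and has information gain at most $\gamma_t$. Its unit ball contains $f\circ A_Q$. We may therefore take $Q=\mathcal X$.

The first two convolution factors of $w_1$ give $|\mathcal Fw_1(\omega)|\le C(1+|\omega|)^{-2}$. For $|\omega|\ge6p$, each remaining factor has transform at most $8p/(\pi|\omega|)\le1/2$ in modulus, so this bound improves by $2^{-p}\le1/N$. Hence $W_j=\sup_{\|\omega\|_\infty\le1/2}|\mathcal Fw(j-\omega)|$ satisfies
$$\sum_jW_j\le C,\qquad\sum_{\|j\|_\infty>p}W_j\le C/N.$$

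Let $J=\{i:\rho_i>1/t\}$ and $S_0=J+\{-p,\dots,p\}^d$. Proposition 1 gives $|J|\le C\gamma_t$ and $\sum_{i\notin J}\rho_i\le C\gamma_t/t$. With $a$ from (1), put $a_i=\int_{\text{cell }i}|a|\,d\rho$. By Cauchy–Schwarz,
$$\sum_ia_i\le1,\qquad \sum_{i\notin J}a_i\le C\sqrt{\gamma_t/t}.$$
Since $\mathcal Fg(j)=\int\mathcal Fw(j-\omega)a(\omega)\rho(d\omega)$, we have $|\mathcal Fg(j)|\le\sum_iW_{j-i}a_i$. Splitting according to whether $i\in J$ gives
$$\sum_{j\notin S_0}|\mathcal Fg(j)|\le C/N+C\sqrt{\gamma_t/t}.$$
The periodic extension of $g$ is continuous and its Fourier series converges absolutely. Therefore $c_\xi=\sum_{j\equiv\xi\ (\mathrm{mod}\ n)}\mathcal Fg(j)$, and the reduction of $S_0$ modulo $n$ is the required set. ∎

## B Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $g_S=\sum_{\xi\in S}c_\xi e_\xi$ and $D_S=\sum_{\xi\in S}e_\xi$. For fixed $S$ and $u\in G$, the value $\hat g_S(u)$ is an average of $m$ independent copies of $X=w(u_1)y_1D_S(u-u_1)$, and $\mathbb EX=g_S(u)$.

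We have $|D_S|\le|S|$, $\mathbb E|D_S(u-u_1)|^2=|S|$, and $\mathbb E\exp(1+|\epsilon_1|)\le9$. Hence $\mathbb E|X|^j\le9\,j!\,|S|^{j-1}$ for $j\ge2$. Under this moment bound, Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) bounds each one-sided deviation of the real or imaginary part by $6\sqrt{|S|\ell/m}+|S|\ell/m$, except with probability $e^{-\ell}$. Thus
$$\Pr\big[|\hat g_S(u)-g_S(u)|>v(|S|,\ell)\big]\le4e^{-\ell}.$$
Apply this at level $\ell_0$ to all singletons with $u=0$. Apply it at level $\ell_1$ to all $u\in G$ and all $S\cap S'$ with $S,S'\in\mathcal S$. With probability at least $1-\delta$, we then have $\max_\xi|\hat c_\xi-c_\xi|\le\tau$ and, for all candidates $S,S'$,
$$\|\hat g_{S\cap S'}-g_{S\cap S'}\|\le\max\{v_S,v_{S'}\}.\tag{6}$$
When one of the candidates is $\hat S$, (6) follows by summing the coefficient errors.

Since $\|g_{S'}-g_{S\cap S'}\|\le b(S)$, (6) gives $\hat b(S)\le b(S)+v_S$. For any candidate $S$, passing through $\hat g_{S\cap S^\star}$ gives
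$$\|\hat g_{S^\star}-\hat g_S\|\le\hat b(S)+2v_{S^\star}+\hat b(S^\star)+2v_S\le2\big(\hat b(S)+2v_S\big).$$
Together with $\|\hat g_S-g\|\le v_S+b(S)$, this shows
$$\|\hat g-g\|\le3b(S)+7v_S\quad\text{for every candidate }S.$$

Finally, $|c_\xi|>\tau$ on $\hat S$ and $|c_\xi|\le3\tau$ off $\hat S$. For every $S\subseteq\mathbb Z_n^d$ it follows that
$$b(\hat S)+\tau|\hat S|\le\sum_\xi\min\{|c_\xi|,3\tau\}\le b(S)+3\tau|S|.$$
The last two displays prove the theorem. ∎

**Proof of Theorem 2.** The middle halves of the intervals defining $\mathcal Q$ cover $[2^{-L-2},1-2^{-L-2}]$. Every $x\in\mathcal X$ is therefore within $2^{-L}$ of a point considered in Step 3. At these points $w=1$, so Assumption 2 gives
$$r_N\le N^{-1/2}+2\max_Q\|\hat g^Q-g^Q\|,$$
where $g^Q=w\cdot(f\circ A_Q)$.

Since $r_N\le2$, the claim is trivial if $m<\ell_0$. Otherwise $1/m\le C\Lambda^d/N$ and $\ell_0\le C\Lambda$. Apply Theorem 1 to all boxes. The resulting event has probability at least $1-\delta$ and does not depend on $k$.

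For $S=S(k,Q,t)$, Lemma 1 bounds $b(S)$ and gives
$$\tau|S|\le C\Lambda^{(3d+1)/2}\gamma_t/\sqrt N.$$
If $k\in\mathcal K$, then also $S\in\mathcal S$, $\ell_1\le C\Lambda\log2M$, and
$$\sqrt{|S|\ell_1/m}\le C\Lambda^{d+1/2}\sqrt{\gamma_t\log(2M)/N}.$$
The linear term in $v_S$ exceeds the square root term only if $|S|\ell_1/m>1$, and then $r_N\le2$ suffices. Taking the better of the two bounds and minimizing over $t$ completes the proof. ∎

## C Moment Matching under Adaptive Sampling

In Appendices C–E the noise is standard Gaussian and $N$ is large. We take $d=1$, since for larger $d$ the objectives and kernels can ignore the other coordinates. All functions are bounded and measurable, and all random functions are defined on finite probability spaces. The *history* consists of the algorithm's internal randomness, its observation points and observations, and $x_{N+1}=\hat x_N$.

Two random functions $h,h'$ are *$(r,\eta)$-matched* on a history if
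$$\Big|\mathbb E\prod_{l=1}^jh(x_{i_l})-\mathbb E\prod_{l=1}^jh'(x_{i_l})\Big|\le\eta\quad\text{for all }j\le2r\text{ and }i_1,\dots,i_j\le N+1.$$
The expectations are over $h,h'$, with the points held fixed. Moment matching is classical for fixed designs (Lepski et al., 1999). The following version allows adaptive ones.

**Lemma 2.** *Suppose an algorithm always takes at most $N_0$ of its $N$ observations outside a set $\mathcal C$. Let $h,h'$ be random $[-1,1]$-valued functions vanishing on $\mathcal C$, let $f_0$ be fixed, and let $0<a\le1$. Let $P,P'$ be the laws of the history for the objectives $f_0+ah$ and $f_0+ah'$. If $h,h'$ are $(r,\eta)$-matched on every history in an event $\mathcal E$, then*
$$|P(\mathcal E)-P'(\mathcal E)|\le9N^r\eta+4\cdot3^{-r}\exp(10a^2N_0).$$

**Proof.** Let $\mathbb E_0$ denote expectation for the objective $f_0$. The residuals $\epsilon_i=y_i-f_0(x_i)$ are then standard Gaussians, each independent of the past and of $x_i$. For fixed $h$, the likelihood ratio of $f_0+ah$ against $f_0$ is $e^{U_h}$, where
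$$U_h=\sum_{i=1}^N\Big(ah(x_i)\epsilon_i-\tfrac12a^2h(x_i)^2\Big).$$
Since $\sum_ia^2h(x_i)^2\le a^2N_0$, the Gaussian exponential martingale gives $\mathbb E_0\exp(\pm4\sum_iah(x_i)\epsilon_i)\le\exp(8a^2N_0)$. Hence
$$\mathbb E_0\,e^{4|U_h|}\le2\exp(10a^2N_0).\tag{7}$$
For every real $U$,
$$\Big|e^U-\sum_{j<r}\frac{U^j}{j!}\Big|\le\frac{|U|^r}{r!}e^{|U|}\le3^{-r}e^{4|U|}.$$
Replacing both likelihood ratios by their Taylor polynomials thus costs at most $4\cdot3^{-r}\exp(10a^2N_0)$.

For a fixed history, $U_h^j$ is a polynomial of degree at most $2j$ in the values $h(x_i)$. Its coefficients have absolute sum at most $\Xi^j$, where $\Xi=\sum_i(1+|\epsilon_i|)$. On $\mathcal E$, the two averaged Taylor polynomials therefore differ by at most $\eta\sum_{j<r}\Xi^j/j!$. By Jensen's inequality, the expectation of this quantity is at most $\eta N^r\,\mathbb E\exp(1+|\epsilon_1|)\le9N^r\eta$. ∎

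We next hide a parameter in a sum of many weak components. Let $h$ be a random $[-1,1]$-valued function under a probability measure $\nu$. For $z$ in a finite set $Z$, let $\nu_z=(1+\varphi_z)\nu$ be probability measures. Assume the following.

- **(H1)** The $\varphi_z$ are orthogonal in $L^2(\nu)$, $\mathbb E_\nu\varphi_z^2\le K$, and $|Z|\ge K\exp(10\log^2N)$.
- **(H2)** $\mathbb E_\nu h(x)^2\le N^{-10}$ for all $x$ in a possibly empty set $\mathcal C$.

Put $r_0=\lceil2\log N\rceil$ and $\eta_0=N^{-r_0-10}$. A history *exposes* $z$ if the laws of $h$ under $\nu$ and $\nu_z$ are not $(r_0,\eta_0)$-matched on it.

**Lemma 3.** *Let $s\le N$, $N_0\ge1$, $a>0$ and $a^2N_0\le1/10$. Draw $z$ uniformly from $Z$, draw $h_1,\dots,h_s$ independently under $\nu_z$, and let the objective be $f_0+a\sum_jh_j$, where $f_0$ is fixed. An algorithm that takes at most $N_0$ observations outside $\mathcal C$ exposes $z$ with probability at most $20/N$.*

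**Proof.** We first count the exposed parameters, as in statistical query lower bounds (Blum et al., 1994). For a product $\Phi$ of values of $h$ at fixed points, Bessel's inequality gives
$$\sum_z(\mathbb E_{\nu_z}\Phi-\mathbb E_\nu\Phi)^2=\sum_z\langle\Phi,\varphi_z\rangle^2\le K.$$
A history has at most $(N+2)^{2r_0}$ relevant products. Every history therefore exposes at most
$$(N+2)^{2r_0}K\eta_0^{-2}=K\exp\big((8+o(1))\log^2N\big)\le|Z|/N$$
parameters.

Let $\mathcal E_z$ be the event that $z$ is not exposed. Start from the objective $f_0+a\sum_jh_j'\mathbf 1_{\mathcal C^c}$, with the $h'_j$ drawn independently under $\nu$. The law of its history does not depend on $z$, so $\mathcal E_z$ has probability at least $1-1/N$ on average over $z$.

Now fix $z$ and replace $h_j'\mathbf 1_{\mathcal C^c}$ by $h_j$, one index at a time. At step $j$, condition on the other components and absorb them into $f_0$. We make the replacement in two stages.

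First replace $h_j'\mathbf 1_{\mathcal C^c}$ by $h_j\mathbf 1_{\mathcal C^c}$. These are $(r_0,\eta_0)$-matched on $\mathcal E_z$. By Lemma 2, the probability of $\mathcal E_z$ falls by at most $9N^{-10}+4e\cdot3^{-r_0}\le12N^{-2}$.

Next replace $h_j\mathbf 1_{\mathcal C^c}$ by $h_j$. Split the log-likelihood ratio of $f_0+ah_j$ against $f_0$ as $U+U'$, where $U'$ collects the rounds with $x_i\in\mathcal C$. Since $e^{U+U'}\ge e^U-e^U\min\{1,|U'|\}$, Cauchy–Schwarz bounds the loss by
$$\big(\mathbb E_0e^{2U}\big)^{1/2}\big(\mathbb E_0\mathbf 1_{\mathcal E_z}|U'|\big)^{1/2}.$$
Here $\mathbb E_0$ also averages over $h_j$, which is independent of the history generated by $f_0$. By (7), $\mathbb E_0e^{2U}\le6$. On $\mathcal E_z$, (H2) gives $\mathbb E_{\nu_z}|h(x_i)|\le(N^{-10}+\eta_0)^{1/2}$ whenever $x_i\in\mathcal C$. Since
$$|U'|\le\sum_{i:\,x_i\in\mathcal C}|h_j(x_i)|(1+|\epsilon_i|),$$
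we obtain $\mathbb E_0\mathbf 1_{\mathcal E_z}|U'|\le3N^{-4}$. The second stage thus loses at most $5N^{-2}$.

The $s\le N$ steps lose at most $17/N$ in total. Averaging over $z$ proves the lemma. ∎

We also need a concentration bound. Let $h_1,\dots,h_s$ be i.i.d., $[-1,1]$-valued and $e^\lambda$-Lipschitz, with $s\le N$ and $\lambda\ge\log N$, and let $\bar h$ be their average. Hoeffding's inequality on a grid of spacing $e^{-\lambda}/N$ gives an absolute constant $C_1\ge1$ such that
$$\Pr\Big[\|\bar h-\mathbb Eh_1\|_\infty>C_1\sqrt{\lambda/s}\Big]\le1/N.\tag{8}$$

## D Proof of Theorem 3

**Step 1: a hidden peak.** Let $n_0=\lceil\exp(10\log^2N)\rceil$ and $Z=\{0,1/n_0,\dots,(n_0-1)/n_0\}$. Under $\nu$, let
$$h(x)=\cos\big(2\pi(\omega x+\theta)\big),$$
with $\omega$ and $\theta$ independent and uniform on $\{1,\dots,n_0\}$ and $\{0,\frac13,\frac23\}$. Then $\mathbb E_\nu h(x)=0$ for all $x$, and $\mathbb E_\nu h(z)h(z')=\frac12\mathbf 1\{z=z'\}$ on $Z$. Thus $\varphi_z=h(z)$ satisfies (H1) with $K=1$. Under $\nu_z$, the frequency $\omega$ remains uniform and $\mathbb E_{\nu_z}h(z)=1/2$.

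In the *full model*, $z$ is uniform and $f=\Delta\bar h$, with $h_1,\dots,h_s$ independent under $\nu_z$. For $\boldsymbol\omega=(\omega_1,\dots,\omega_s)$, define
$$k_{\boldsymbol\omega}(x,x')=\frac{\Delta^2}s\sum_{j=1}^s\cos\big(2\pi\omega_j(x-x')\big).$$
This kernel has the $2s$ features $\Delta s^{-1/2}(\cos2\pi\omega_jx,\ \sin2\pi\omega_jx)$, and $f$ has a coefficient vector of norm one in them. Hence $\|f\|_{H_{k_{\boldsymbol\omega}}}\le1$, and (2) gives the claimed information gain. Since $f$ is $2\pi n_0$-Lipschitz, $L=\mathcal O(\log^2N)$ suffices.

Apply Lemma 3 with $\mathcal C=\emptyset$, $N_0=N$ and $a=\Delta/s$, which is allowed when $c\le1/10$. In the full model, every algorithm exposes $z$ with probability at most $20/N$.

Let $\kappa=C_1\sqrt{11\log^2N/s}$, which is at most $1/16$ for large $N$. Call a draw *regular* if $\|\bar h-\mathbb E_{\nu_z}h\|_\infty\le\kappa$. By (8), this fails with probability at most $1/N$. If the draw is regular and $z$ is not exposed, then
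$$r_N\ge f(z)-f(\hat x_N)\ge\Delta(\tfrac12-\kappa)-\Delta(\eta_0+\kappa)\ge\Delta/4.\tag{9}$$

**Step 2: a short list.** Draw $M$ independent uniform vectors $\boldsymbol\omega$ and list their kernels. In the *list model*, $z$ is uniform, $\boldsymbol\omega$ is uniform among the $M$ draws, and the phases have the same conditional law given $(z,\boldsymbol\omega)$ as in the full model. By Markov's inequality, with probability at least $1/2$ the list has the following property.

- **(P1)** A draw from the list model is irregular with probability at most $2/N$.

The algorithm may depend on the list, so we must compare the two models uniformly over algorithms. Given $z$, define
$$H=\kappa^{-1}(\bar h-\mathbb E_{\nu_z}h)\,\mathbf 1\{\text{regular}\},\qquad f_0=\Delta\,\mathbb E_{\nu_z}h.$$
Then $|H|\le1$, and $f=f_0+\Delta\kappa H$ on regular draws. Put $E=N\Delta^2\kappa^2$. For small enough $c$,
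$$E\le\min\Big\{\frac N{256},\ \frac{\log2M}{3000\log N}\Big\}.$$
We claim that, with probability tending to one, the list also has the following property.

- **(P2)** For every $z$ and every algorithm, the laws of the history for the objective $f_0+\Delta\kappa H$ in the two models are within $0.1$ in total variation.

If $M<N^{27}$, then $E\le0.01$. By Pinsker's inequality, both laws are within $\sqrt E/2$ of the law for $f_0$, which proves (P2).

Otherwise, let
$$r=\min\{N,\lfloor(\log_NM-7)/2\rfloor\}\ge10,\qquad \eta=N^{-r-1}.$$
Then $10E\le r/2$ and $M\eta^2\ge N^5$. Fix $z$ and a tuple of at most $2r$ points. The corresponding moment of $H$ in the list model is an average of $M$ i.i.d. variables in $[-1,1]$, whose mean is the moment in the full model. By Hoeffding's inequality, the two moments differ by more than $\eta/2$ with probability at most $2\exp(-N^5/8)$.

The function $H$ is $(4\pi n_0/\kappa)$-Lipschitz. Rounding the points to a grid of spacing $\eta\kappa/(32\pi rn_0)$ changes each moment by at most $\eta/4$. The number of choices of $z$ and of a grid tuple is
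$$\exp\big(\mathcal O(r^2\log N+r\log^2N)\big)\le\exp(N^3).$$
By a union bound, with probability tending to one, the two laws of $H$ are $(r,\eta)$-matched on every history, for every $z$. Lemma 2 then bounds the total variation by $9/N+4(\sqrt e/3)^{10}\le0.1$. This proves (P2).

**Step 3: conclusion.** Fix a list satisfying (P1) and (P2), and then any algorithm. Passing between $f$ and $f_0+\Delta\kappa H$ costs at most $1/N$ in the full model and $2/N$ in the list model. In the list model, $z$ is therefore exposed or the draw is irregular with probability at most $0.1+25/N\le0.2$. By (9), the average regret is at least $\Delta/5$. Some objective in the support of the list model has at least this expected regret. ∎

## E Proof of Theorem 4

**Step 1: encoding monomials in the interval.** Put
$$p=\lceil\alpha\log_3N\rceil,\qquad q=1+\lceil16/\alpha\rceil,\qquad D=\lceil20\log^2N\rceil,\qquad Z=\{0,1\}^D.$$
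Then $3^p\le3N^\alpha$ and $2^{-(q-1)p}\le N^{-10}$.

Let $I$ range over the nonempty subsets of $\{1,\dots,D\}$ of size at most $q$. Their number $D'$ is polylogarithmic in $N$. Assign to them the distinct frequencies $\omega_I\in\{1,2N,\dots,(2N)^{D'-1}\}$, and write $z^I=\prod_{j\in I}z_j$.

Say that $x$ *encodes $z$ with error $\varrho$* if every $\omega_Ix$ is within $\varrho$ of $z^I/2+\mathbb Z$. The point
$$x_z=\sum_I\frac{z^I}{2\omega_I}\in[0,1]$$
encodes $z$ with error $1/N$. Indeed, in $\omega_Ix_z$ the terms from smaller frequencies are integers, and those from larger frequencies sum to at most $1/N$.

**Step 2: the penalty.** Let $\chi_I(x)=\sin^2(\pi\omega_Ix)$, and define
$$\Pi=\sum_I\Big[\chi_I(1-\chi_I)+\Big(\chi_I-\prod_{j\in I}\chi_{\{j\}}\Big)^2\Big],\qquad \pi_0=\frac{2^{-q}}{(\pi D')^2},\qquad \mathcal C=\{x:\Pi(x)\le\pi_0\}.$$
The trigonometric polynomial $\Pi$ has polylogarithmically many frequencies, and its coefficients have absolute sum at most $5D'$. Also $\Pi(x_z)=\mathcal O(D'/N^2)$, so $x_z\in\mathcal C$.

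Conversely, let $x\in\mathcal C$. Each $\chi_I(x)$ is within $2\pi_0$ of a bit $\mathsf b_I$. Moreover,
$$\Big|\mathsf b_I-\prod_{j\in I}\mathsf b_{\{j\}}\Big|\le\sqrt{\pi_0}+2(q+1)\pi_0<1.$$
Hence $\mathsf b_I=z^I$ for $z=(\mathsf b_{\{j\}})_j$. Since $\sin\pi y\ge2y$ on $[0,\frac12]$, the point $x$ encodes this $z$ with error $\sqrt{\pi_0}$.

**Step 3: the hidden components.** For a multilinear polynomial $B(z)=B_\emptyset+\sum_IB_Iz^I$ over $\mathbb F_2$ of degree at most $q$, view the coefficients as elements of $\{0,1\}$ and define
$$T_B(x)=\sin^2\Big(\pi\Big(\frac{B_\emptyset}2+\sum_IB_I\omega_Ix\Big)\Big).$$
This function has at most three frequencies, with coefficients of absolute sum at most one. If $x$ encodes $z$ with error $\varrho$, then
$$|T_B(x)-B(z)|\le(\pi D'\varrho)^2.\tag{10}$$

Under $\nu$, let $B_1,\dots,B_p$ be independent. Each is the multilinear form of a product of $q$ independent, uniformly random affine functions on $\mathbb F_2^D$. Set
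$$h=\prod_{l=1}^pT_{B_l}\in[0,1].$$

Let $\nu_z$ be $\nu$ conditioned on the event $\mathcal A_z$ that all $pq$ affine functions equal one at $z$. A random affine function has independent uniform values at two distinct points. The events $\mathcal A_z$ are therefore pairwise independent, each of probability $2^{-pq}$. So the functions $\varphi_z=2^{pq}\mathbf 1_{\mathcal A_z}-1$ are orthogonal, and (H1) holds with $K=2^{pq}=N^{\mathcal O(1)}$.

For $x\in\mathcal C$, Step 2 and (10) give $\mathbb E_\nu T_{B_l}(x)\le2^{-q}+2^{-q}$. Therefore
$$\mathbb E_\nu h(x)^2\le\mathbb E_\nu h(x)\le2^{-(q-1)p}\le N^{-10},\tag{11}$$
which proves (H2). Under $\nu_z$, (10) gives $h(x_z)\ge1-p(\pi D'/N)^2\ge0.9$.

**Step 4: the objective and its kernel.** Draw $z$ uniformly, draw $h_1,\dots,h_s$ independently under $\nu_z$, and let
$$f=-N^{-\alpha}\Pi+\Delta\bar h.$$

Suppose a real trigonometric polynomial $\sum_\omega c_\omega e_\omega$ has at most $F$ frequencies and $\sum|c_\omega|\le W$. It then lies in the unit ball of the kernel with spectral measure $W\sum_\omega|c_\omega|\delta_\omega$. This kernel has rank at most $F$ and diagonal at most $W^2$.

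Let $k_1,k_2$ be these kernels for the two terms of $f$. Then $f$ lies in the unit ball of $k=2k_1+2k_2$. The kernel $2k_1$ has polylogarithmic rank and diagonal at most $N^{-\alpha}$. The kernel $2k_2$ has rank at most $3N^\alpha s$ and diagonal at most $2\Delta^2$. Hence $k(x,x)\le1$, and (2) with subadditivity gives the claimed information gain.

All frequencies are at most $\exp(\mathcal O(D'\log N))$. Thus $f$ and the $h_j$ are $e^\lambda$-Lipschitz with $\lambda$ polylogarithmic in $N$. This gives the bound on $L$.

**Step 5: regret.** Since $1/N\le\Delta\le N^{-2\alpha}$, for large $N$ we have
$$\max f\ge f(x_z)\ge0.8\Delta,\qquad f\le-N^{-\alpha}\pi_0+\Delta\le-N^{-2\alpha}\quad\text{outside }\mathcal C.\tag{12}$$
Let
$$N_0=\Big\lfloor\frac{s^2}{10\Delta^2}\Big\rfloor=\Big\lfloor\frac{N^{1+6\alpha}\Delta}{10}\Big\rfloor.$$
Given an algorithm, modify it to play a fixed point of $\mathcal C$ after its $N_0$-th observation outside $\mathcal C$. Run both versions with the same randomness.

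Apply Lemma 3 with $a=\Delta/s$ to the modified algorithm, and apply (8) with $s\ge N^\alpha$. With probability at least $1-21/N$, the modified history does not expose $z$ and $\|\bar h-\mathbb E_{\nu_z}h\|_\infty\le0.1$. On this event there are two cases.

If the original algorithm takes at least $N_0$ observations outside $\mathcal C$, then (12) gives $R_N\ge N_0N^{-2\alpha}\ge N\Delta$.

Otherwise the two histories coincide. By (11), each observation point in $\mathcal C$ satisfies
$$f(x_i)\le\Delta(N^{-10}+\eta_0+0.1)\le0.3\Delta.$$
By (12), every round then has regret at least $\Delta/2$.

The average of $R_N$ is therefore at least $(1-21/N)N\Delta/2\ge N\Delta/4$, and some objective in the support has at least this expected regret. ∎

## F Proof of Corollary 1

**Upper bounds.** Apply Theorem 2 with $\delta=1/N$. The choice $t=N$ gives the first row of Table 1 and the upper bound in part 3. The choice $t=\lceil N^{1/(1+\beta)}\rceil$ gives the third row. Remark 2 gives the second and fourth rows, with $N_0=\lceil(\gamma N)^{2/3}\rceil$ and $N_0=\lceil N^{(2+2\beta)/(3+\beta)}\rceil$ respectively. As usual, we take $\gamma\ge1$.

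**Simple regret lower bounds.** In Theorem 3, take $s=\lfloor\gamma/\log(1+N)\rfloor$ and the largest admissible $\Delta$. Then $\gamma_N\le\gamma$, and the regret is at least a constant times
$$\min\Big\{1,\ \frac1{\log^2N}\sqrt{\frac{\gamma\min\{\gamma,\log2M\}}N}\Big\}.$$
This proves part 3 and, with $M$ large, the first row.

For the third row, take $M$ large, $s=\lceil N^{\beta/(1+\beta)}\rceil$ and $\Delta=c_\beta s/\sqrt N$. Then $s^{1-\beta}\Delta^{2\beta}\le4c_\beta^{2\beta}$, so (2) gives $\gamma_t\le t^\beta$ for all $t$ when $c_\beta$ is small. The regret is at least $\Delta/5$, which has order $N^{-(1-\beta)/(2+2\beta)}$.

**Cumulative regret lower bounds.** In Theorem 4, take $s=\lceil\gamma N^{-2\alpha}\rceil$. For large $N$ we have $\gamma_N\le\gamma$, and the regret is at least $N^{-4\alpha}(\gamma N)^{2/3}$.

For the fourth row, let $\alpha<\beta/10$ and $s=\lceil N^{2\beta/(3+\beta)-\alpha}\rceil$. In (2), the quantity $F^{1-\beta}V^\beta$ tends to zero for the first term of the information gain. For the second term it is
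$$\mathcal O\big(N^\alpha s^{1+\beta/3}N^{-2\beta/3}\big)=\mathcal O\big(N^{-\alpha\beta/3}\big).$$
Hence $\gamma_t\le t^\beta$ for all $t$ once $N$ is large, and the regret is at least $N^{-4\alpha}N^{(2+2\beta)/(3+\beta)}$. ∎
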